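# Random recurrent networks separate behavioral contexts no better than one threshold layer per population

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled in time, a recurrent network is infinitely deep, and deep random networks can make similar inputs arbitrarily dissimilar. Yet Zhao, Pasek and Nemenman observed that the time-averaged responses of a random recurrent network to two static inputs remain almost as similar as the inputs. We ask how far this similarity can fall, and find a sharp answer. Consider $L$ sigmoidal populations with arbitrary strengths of recurrent, feedforward and feedback coupling, in an ordered or chaotic stationary state. When the populations are sorted by response similarity, each value is at least $\frac2\pi\arcsin$ of the preceding one, starting from the similarity of the inputs. These inequalities describe all attainable values, and feedforward chains already fill out the range. A single population at the transition to chaos comes within $0.019$ of the bound at every gain. Multi-context dimensionality can grow by at most a factor $\pi^2/4$ per population. We also prove weaker laws for arbitrary neuronal nonlinearities. Response similarity thus gives a test of network structure with no fitted parameters.

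## Significance Statement

Neural circuits often make similar inputs easier to tell apart. Feedback seems a cheap way to do this, because a signal can pass through the same neurons many times. We prove that, for time-averaged activity in randomly wired circuits, these repeated passes are worth very little. A recurrent population of standard sigmoidal neurons does no better than one layer of on-off units. Stronger separation requires a sequence of populations with intermediate similarities, which an experiment can look for.

---

A static input to a random neural network [1] produces a time-averaged *ordered response*, around which activity may fluctuate chaotically [2, 3]. Zhao, Pasek and Nemenman [3] treat each input as a behavioral context and study the cosine similarity between the ordered responses to two contexts. Solving the Dynamical Mean-Field Theory (DMFT) equations numerically for one population, they find that this similarity decreases only slightly with input strength. They suggest that the decrease is bounded, and regard the similarity as mainly a probe of single neurons.

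There are reasons to expect no useful bound. Deep random networks can drive distinct inputs to orthogonality [4], and the equilibrium of a recurrent network is the output of an infinitely deep one [5]. Recurrence enhances the decorrelation of steady states in threshold-linear circuits [6], and it strongly reshapes transient responses [7, 8]. The susceptibility of the ordered response also diverges at the transition to chaos.

The closest result we know is that of Ling et al. [9]. They show that a shallow network with specially designed activations reproduces the kernel matrix of a random equilibrium network. Their theorem concerns one population, weak enough coupling to give a contraction, and nearly orthogonal inputs. It gives no limit on separation as the parameters vary.

Here we find that limit for any number of populations, all input similarities and all coupling strengths. The proof has two steps. A Perron–Frobenius argument compares the network with isolated populations at the edge of chaos. A convexity argument then compares each such population with a layer of hard thresholds.

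## Results

### Model setup

We take $L$ populations of $N$ neurons, with currents $h_a\in\mathbb R^N$ obeying

$$h_a+\partial_t h_a=\sum_{b=1}^L J_{ab}\,\phi_b(h_b)+f_a. \tag{1}$$

The entries of $J_{ab}$ are independent $\mathcal N(0,G_{ab}/N)$, and those of the static input $f_a$ are independent $\mathcal N(0,I_a^2)$. The nonnegative matrix $G$ is arbitrary, as in [10]. We require only that each population has $I_a>0$ or can be reached from one that does. Two contexts share the couplings, start from independent centered Gaussian initial conditions, and have inputs with correlation $\rho$ at each neuron. The model of [3] has $L=1$, $G=g^2$ and $\phi(h)=\operatorname{erf}(\sqrt\pi h/2)$.

Throughout, each $\phi_a$ is Lipschitz and not affine. Our sharpest result concerns *erf mixtures*,

$$\phi(h)=\int_0^\infty \operatorname{erf}\!\Big(\frac{h}{\sqrt2\,\sigma}\Big)\,\mu(d\sigma), \tag{2}$$

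where $\mu$ is a nonzero finite positive measure with $\int\sigma^{-1}d\mu<\infty$. These include $\operatorname{erf}$, $\tanh$, $\arctan$ and $h/\sqrt{1+h^2}$, because the logistic and Student distributions are scale mixtures of Gaussians [11].

### Ordered responses are stable even when the network is chaotic

Let $q_a$ be the variance of the current in population $a$, and $\bar q_a$ the variance of its time average. Define $F_a(x)=\mathbb E[\phi_a(h)\phi_a(h')]$, where $h,h'$ are centered jointly Gaussian with variance $q_a$ and covariance $x$. We also write $V_a(q_a)=\mathbb E\,\phi_a(h)^2$. Functions and inequalities act on vectors coordinatewise, and $\operatorname{spr}$ denotes spectral radius.

A *stable state* is a pair $0<\bar q\le q$ such that

$$\bar q=I^2+GF(\bar q),\qquad \operatorname{spr}\big(G\operatorname{diag}F'(\bar q)\big)\le1. \tag{3}$$

The ordered phase has $\bar q=q$, and temporal chaos in population $a$ means $\bar q_a<q_a$. For $L=1$, the inequality follows from the rule used in [3] that $\bar q$ is a local maximum of the DMFT potential.

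The overlap $x$ of the mean currents in two contexts solves the two-replica equation

$$x=\rho I^2+GF(x),\qquad |x_a|\le\bar q_a. \tag{4}$$

In a stable state it has exactly one solution (see Methods). The cosine similarities of the ordered responses and of the mean currents are

$$c_a=\frac{F_a(x_a)}{F_a(\bar q_a)},\qquad u_a=\frac{x_a}{\bar q_a}. \tag{5}$$

For one population, $c$ is the quantity $\mathrm{CS}$ of [3]. Our bounds use only Eqs. 3–5. The next proposition connects these equations to the dynamics.

**Proposition 1.**

(a) Suppose continuous positive-definite functions $C_a(\tau)$, with $C_a(0)=q_a$ and $C_a(\tau)\to\bar q_a$ as $|\tau|\to\infty$, solve the stationary DMFT equations $(1-\partial_\tau^2)C=I^2+GF(C)$. The state is stable provided the inequality in Eq. 3 holds for the block of populations with constant $C_a$. If all populations fluctuate, it is automatically stable.

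(b) Suppose the $\phi_a$ are erf mixtures and there is a stable state with $\bar q=q$, the edge of chaos included. Average the rates of Eq. 1 over $[0,T]$ in two contexts with $\rho\in[0,1]$. Their cosine similarity in population $a$ tends to $c_a$ as $N\to\infty$ (almost surely) and then $T\to\infty$.

(c) Consider the discrete-time network $h_a(t+1)=\sum_bJ_{ab}\phi_b(h_b(t))+f_a$ [12]. Let its initial variances solve $q=I^2+GV(q)$, which has a positive solution whenever the $\phi_a$ are bounded. For all couplings, ordered or chaotic, there is a stable state for which the conclusion of (b) holds.

The proviso in (a) is the usual linear stability condition for the populations that sit at a fixed point. We do not prove that the continuous-time chaotic network relaxes to a stationary state. In that case our results are theorems about the stationary DMFT, the description adopted in [3].

### Each population contributes at most one threshold layer

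A random layer of hard thresholds, $\phi=\operatorname{sign}$, turns input similarity $s$ into

$$A(s)=\tfrac2\pi\arcsin s .$$

**Theorem 1.** Let the nonlinearities be erf mixtures, let the state be stable, and let $0\le\rho\le1$. Sort the similarities as $c_{(1)}\ge\dots\ge c_{(L)}$ and put $c_{(0)}=\rho$. Then

$$A\big(c_{(k-1)}\big)\le c_{(k)}\le c_{(k-1)},\qquad k=1,\dots,L. \tag{6}$$

In particular, every population has $c_a\ge A^{\circ L}(\rho)$, the $L$-fold iterate. Conversely, if $0<\rho<1$, every sequence satisfying Eq. 6 strictly is produced by a feedforward chain of erf populations.

For a given pair of contexts, recurrence, feedback and chaos therefore add nothing to the closure of the set of attainable similarities. For the network of [3], at every gain and input strength,

$$\tfrac2\pi\arcsin\rho\le \mathrm{CS}\le\rho .$$

The theorem also forbids gaps. For example, iterating $A$ from $\rho=0.9$ gives $0.713$, $0.505$, $0.337$ and $0.219$. A population with similarity $0.3$ thus requires at least three others with intermediate values, however they are connected.

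Time averaging is essential. Start the discrete-time erf network at $h=0$, with $g\gg I\gg1$. After $t$ steps its rates have similarity close to $A^{\circ t}(\rho)$, so the same network does act as a deep one transiently. Its long-time average still obeys Eq. 6.

### At the transition to chaos the bound is nearly attained at every gain

For the model of [3], the similarity curve has a closed form. Put $\theta=\frac\pi2F(\bar q)$ and $\gamma=g^2F'(\bar q)\in[0,1]$. In both phases,

$$\rho=\frac{\sin(\theta c)-\gamma\,\theta c\cos\theta}{\sin\theta-\gamma\,\theta\cos\theta}. \tag{7}$$

At the transition, $\gamma=1$ and $\sin\theta=(g^4-1)/(g^4+1)$. As $g$ increases from $1$ to $\infty$, the curve at the transition decreases from

$$B(\rho)=2\sin\big(\tfrac13\arcsin\rho\big)$$

to $A(\rho)$. On $[0,1]$ these two functions differ by less than $0.019$. Even when $g$ is barely above $1$, so that the neurons are almost linear, the population acts almost exactly as a layer of hard thresholds.

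Recurrence can therefore replace steep neurons, although it cannot replace depth. The resemblance extends to the singularity of $A$ at $\rho=1$. At the transition,

$$1-c\sim\theta^{-1}\sqrt{2(1-\theta\cot\theta)}\,\sqrt{1-\rho}\qquad(\rho\to1).$$

The squared distance between two responses is then proportional to the angle between their contexts, as along a Brownian path.

Equation 7 also gives $c\to A(\rho)$ as $I\to\infty$ at fixed $g$. For $0<\rho<1$, the dip near the transition reported in [3] is thus only a local minimum.

### Multi-context dimensionality grows by a bounded factor

Take $N_c$ contexts with pairwise input similarities $\rho_{\mu\nu}$. At large $N$, the participation ratio of [3] counts

$$D_{\rm in}=\frac{N_c^2}{\sum_{\mu\nu}\rho_{\mu\nu}^2},\qquad D_a=\frac{N_c^2}{\sum_{\mu\nu}c_a(\rho_{\mu\nu})^2}$$

dimensions in the inputs and in the ordered responses of population $a$. For odd nonlinearities $c_a(\rho)$ is odd, and $A(s)\ge2s/\pi$ on $[0,1]$. Under the assumptions of Theorem 1, it follows that

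$$D_{\rm in}\le D_a\le\frac{N_c^2}{\sum_{\mu\nu}A^{\circ L}(\rho_{\mu\nu})^2}\le\Big(\frac{\pi^2}{4}\Big)^{L}D_{\rm in}. \tag{8}$$

The constant is sharp. Take a chain of increasingly steep neurons with all off-diagonal $\rho_{\mu\nu}=\rho$, and let $N_c\to\infty$ and then $\rho\to0$.

As an example, an eight-direction task with cosine-tuned inputs has $\rho_{\mu\nu}=\cos(\pi(\mu-\nu)/4)$. The ordered responses of one random population then have between $2$ and $8/3$ dimensions, whatever the gain and input strength.

### Other nonlinearities obey weaker laws of the same form

Real neurons have thresholds and nonnegative rates. To cover them, let

$$\Psi_a(u)=F_a(\bar q_au)/F_a(\bar q_a).$$

This is the similarity map of the same neurons used as a feedforward layer, at the same operating point, so that $c_a=\Psi_a(u_a)$.

**Theorem 2.** Let the nonlinearities be arbitrary, let the state be stable, and let $0\le s\le\rho\le1$. If some population has similarity below $s$, then there is a population $a$ with $c_a<s$ for which all of the following hold.

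(i) $u_a\ge1-\sqrt{1-s}$.

(ii) If $\phi_a$ is odd, then $u_a\ge B(s)\ge A(s)$. If it is also nondecreasing and concave on $[0,\infty)$, then $c_a\ge A(B(s))$.

(iii) If $1-\Psi_a(u)\le K\sqrt{1-u}$ on $[0,1]$, then $1-c_a\le\frac{3\sqrt3}{2}K\sqrt{1-s}$. For monotone $\phi_a$ one may take $K^2=\pi\log(2\kappa_a^2)$, where $\kappa_a=\langle\bar r^4\rangle/\langle\bar r^2\rangle^2$ is the kurtosis of the ordered response $\bar r$ across the population.

For one population we may set $s=\rho$. Part (i) then says that the mean currents satisfy $(1-u)^2\le1-\rho$ for any neuron type. Part (ii) bounds every saturating odd sigmoid by two threshold layers per population. Part (iii) shows that feedback never compounds the square root, and that sparse coding enters the bound only through a logarithm.

Some restriction in Theorem 1 is necessary. Methods gives a concave sigmoid outside Eq. 2 that slightly violates Eq. 6.

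## Discussion

The reason that recurrence adds no depth is stability. Extra passes through a population can separate two contexts only by amplifying their difference. The ordered response tolerates amplification only up to the limit in Eq. 3. If the coupling is raised further, the network becomes chaotic, and the fluctuations smooth the effective nonlinearity until the limit holds again. A feedforward chain has no loops and faces no such constraint.

This changes the experimental role of the cosine similarity. Its weak dependence on parameters makes it poor for fitting a random model, as found in [3], but useful for rejecting one. Equation 6 involves no gain, input strength or autocorrelation time. In a stationary state, overlaps between independent trials are also time-independent. Estimating each norm from two repeats of a context therefore removes the bias due to finite measurement time.

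A violation of Eq. 6 rules out every stable choice of $G$ and $I$ at once. It points to missing populations, to correlations among the couplings, or to neurons outside Eq. 2. Theorem 2 limits what the last explanation can achieve.

We assumed independent couplings and contexts of equal strength, and we took $N\to\infty$ before $T\to\infty$. We have not treated reciprocal or learned connectivity. The best constant in Eq. 8 for all concave sigmoids also remains open.

## Methods

The first two subsections reduce the network to a single population. The next two prove Theorems 1 and 2, and the last two prove Proposition 1.

We use three standard facts about a nonnegative matrix $M$. Its spectral radius is monotone in the entries. If $Mv\ge\lambda v$ for a nonzero $v\ge0$, then $\operatorname{spr}M\ge\lambda$. If $Mv\le\lambda v$ for some $v>0$, then $\operatorname{spr}M\le\lambda$.

### Normalized two-context equations

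By Mehler's formula, $F_a$ is a power series whose coefficients are, up to positive factors, the squared Hermite coefficients of $\phi_a$ [13]. Infinitely many are nonzero, because $\phi_a$ is not a polynomial. Hence $\Psi_a(u)=\sum_kp_ku^k$ is a probability generating function, strictly convex on $[0,1]$. Its mean $m_a=\Psi_a'(1)$ is finite because $\phi_a$ is Lipschitz. This link between kernels and branching processes is developed in [14].

Set $P_{ab}=G_{ab}F_b(\bar q_b)/\bar q_a$ and $w_a=I_a^2/\bar q_a=1-\sum_bP_{ab}$. The matrix $P\operatorname{diag}m$ is similar to $G\operatorname{diag}F'(\bar q)$, so Eqs. 3–5 become

$$u=\rho w+Pc,\qquad c_a=\Psi_a(u_a),\qquad\operatorname{spr}(P\operatorname{diag}m)\le1. \tag{9}$$

The map $u\mapsto\rho w+P\Psi(u)$ preserves $[-1,1]^L$, so a solution exists by Brouwer's theorem. For $v\ne v'$ in $[-1,1]$ we have $|\Psi_a(v)-\Psi_a(v')|<m_a|v-v'|$. Two distinct solutions would therefore satisfy

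$$|u-u'|\le\lambda P\operatorname{diag}(m)|u-u'|$$

for some $\lambda<1$, contradicting stability. The solution is thus unique.

For $\rho\ge0$ the map preserves $[0,1]^L$. If the nonlinearities are odd, then $\Psi_a$ is odd and $\Psi_a(v)\le v$ on $[0,1]$. The map then preserves $[0,\rho]^L$, so $0\le c_a\le\rho$. By uniqueness, $c_a$ is odd in $\rho$.

### Comparison with one population at the edge of chaos

When $m_a>1$, define

$$E_a(u)=\frac{m_au-\Psi_a(u)}{m_a-1}.$$

An isolated population at the stability limit has $P=1/m_a$, and Eq. 9 for it reads $\rho=E_a(u)$.

**Lemma 1.** Let $0\le s\le\rho\le1$, and suppose $U=\{a:c_a<s\}$ is nonempty. Then some $a\in U$ has $m_a>1$ and $s\le E_a(u_a)$.

*Proof.* Let $d_a=s-c_a>0$ for $a\in U$, and let $P_U$ be the principal submatrix on $U$. By Eq. 9,

$$s-u_a=w_a(s-\rho)+\sum_bP_{ab}(s-c_b)\le(P_Ud)_a .$$

Suppose $m_a(s-u_a)>d_a$ for every $a\in U$. Then $\operatorname{diag}(m)P_U\,d>d$, so this matrix has spectral radius above $1$. But it is a principal submatrix of $\operatorname{diag}(m)P$, whose spectral radius is at most $1$.

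Hence some $a\in U$ satisfies $m_a(s-u_a)\le s-c_a$, or equivalently

$$m_a(1-u_a)-(1-c_a)\le(m_a-1)(1-s). \tag{10}$$

Since $c_a<1$, we have $u_a<1$, and strict convexity makes the left side positive. Thus $m_a>1$, and Eq. 10 rearranges to the claim. ∎

### The arcsine inequality

Write $S(y)=\sin(\pi y/2)$, the inverse of $A$.

**Lemma 2.** For an erf mixture, $E(u)\le S(\Psi(u))$ for all $u\in[0,1]$.

*Proof.* We have $\operatorname{erf}(h/\sqrt2\sigma)=\mathbb E\operatorname{sign}(h+\sigma W)$ with $W$ standard Gaussian. For currents with variances $q,q'$ and covariance $x$, the arcsine formula for signs gives, as in [15],

$$F(x;q,q')=\frac2\pi\iint\arcsin\frac{x}{\sqrt{(q+\sigma^2)(q'+\sigma'^2)}}\,\mu(d\sigma)\mu(d\sigma'). \tag{11}$$

Consequently there is a probability measure $\nu$ on $(0,\pi/2)$ with

$$\Psi=\int\Psi_\theta\,d\nu,\qquad m=\int m_\theta\,d\nu,\qquad\Psi_\theta(u)=\frac{\arcsin(u\sin\theta)}{\theta},\qquad m_\theta=\frac{\tan\theta}{\theta}.$$

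*A single angle.* Substituting $u=\sin(\theta y)/\sin\theta$, where $y=\Psi_\theta(u)$, gives

$$E_\theta(u)=R_\theta(y):=\frac{\sin\theta y-\theta y\cos\theta}{\sin\theta-\theta\cos\theta}.$$

The function $R_\theta$ is a distribution function on $[0,1]$, with density proportional to

$$\cos\theta y-\cos\theta=2\sin\frac{\theta(1+y)}2\,\sin\frac{\theta(1-y)}2 .$$

Applying $\theta\partial_\theta$ to the logarithm of this expression gives

$$k\Big(\frac{\theta(1+y)}2\Big)+k\Big(\frac{\theta(1-y)}2\Big),\qquad k(z)=z\cot z.$$

Since $k''(z)=2(z\cot z-1)/\sin^2z<0$, this sum decreases in $y$. For $\theta<\theta'$, the ratio of the density of $R_{\theta'}$ to that of $R_\theta$ is therefore decreasing. The densities cross once, so $R_\theta<R_{\theta'}$ on $(0,1)$. Taking the two endpoints in $\theta$,

$$\tfrac12(3y-y^3)\le R_\theta(y)\le S(y). \tag{12}$$

*Mixtures.* The cases $u=0,1$ are equalities, so fix $u\in(0,1)$. Put $y_\theta=\Psi_\theta(u)<u$. Since $E_\theta(u)=u+(u-y_\theta)/(m_\theta-1)$, Eq. 12 gives $S(y_\theta)>u$ and

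$$m_\theta-1\ge H(y_\theta),\qquad H(y)=\frac{u-y}{S(y)-u}.$$

On $(A(u),u)$, both $u-y$ and $1/(S(y)-u)$ are positive, decreasing and convex. Their product $H$ is therefore convex. Jensen's inequality gives $m-1\ge H(\Psi(u))$, which is the claim. ∎

*Proof of Theorem 1.* We already know that $c_{(1)}\le\rho$. Take $s=c_{(k-1)}$. If $c_{(k)}=s$, there is nothing to prove. Otherwise, Lemmas 1 and 2 give a population with $c_a<s\le S(c_a)$. Hence $c_{(k)}\ge c_a\ge A(s)$.

For the converse, let only $I_1$ and the couplings $G_{a,a-1}$ be nonzero. Then $G$ is nilpotent, so the state with $\bar q=q$ is stable. Each $q_a>0$ can be chosen freely. We get $c_a=\Psi_{\theta_a}(c_{a-1})$, with $c_0=\rho$ and arbitrary $\theta_a\in(0,\pi/2)$. As $\theta$ runs over this interval, $\Psi_\theta(s)$ moves continuously from $s$ to $A(s)$. ∎

*The model of [3].* Here $F(x)=\frac2\pi\arcsin\frac{x}{q+2/\pi}$, so $\Psi=\Psi_\theta$ with $\sin\theta=\bar q/(q+2/\pi)$. Inserting $P=\gamma/m_\theta$ in Eq. 9 gives Eq. 7.

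At the transition, $\bar q=q$ and $1=\gamma=g^2/\sqrt{1+\pi q}$. This gives the stated value of $\sin\theta$, and $\rho=R_\theta(c)$. The monotonicity in $g$ and the two limiting curves follow from the proof of Eq. 12, since $B$ is the inverse of $(3y-y^3)/2$. Expanding $R_\theta$ at $y=1$ gives the square-root law. Finally, with $\rho=\sin3\beta$,

$$B-A=2\sin\beta-6\beta/\pi .$$

This is largest at $\cos\beta=3/\pi$, where it is $0.0181$ to four decimals.

### General nonlinearities

*Proof of Theorem 2.* Take the population supplied by Lemma 1 and drop its index. Put $\delta=1-u$ and $\Delta=1-c$, so that Eq. 10 reads

$$m\delta-\Delta\le(m-1)(1-s).$$

The function

$$\chi(\delta)=\frac{1-\Psi(1-\delta)}{\delta}=\sum_{k\ge1}p_k\sum_{j<k}(1-\delta)^j$$

is convex on $[0,1]$, with $\chi(0)=m$ and $\chi(1)\le1$. Therefore

$$m\delta-\Delta\ge\frac{\delta^2}{\delta_0}\big(m-\chi(\delta_0)\big)\qquad\text{for }0<\delta\le\delta_0\le1. \tag{13}$$

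*Part (i).* Taking $\delta_0=1$ gives $\delta^2\le1-s$.

*Part (ii).* For odd $\phi$, only odd $k$ occur. The quantity

$$\frac{ku-u^k}{k-1}=u+u\,\frac{1-u^{k-1}}{k-1}$$

is nonincreasing in $k>1$, and $E(u)$ is a weighted average of it over $k\ge3$. Hence $s\le E(u)\le(3u-u^3)/2$, that is, $u\ge B(s)$. Equation 12 gives $B\ge A$.

For the second assertion it suffices to show that $\Psi\ge A$ on $[0,1]$. Let $Z,W$ be independent standard Gaussians, and define

$$\psi(z)=\mathbb E\,\phi\big(\sqrt{\bar q}\,z+\sqrt{q-\bar q}\,W\big),\qquad Z_\vartheta=Z\cos\vartheta+W\sin\vartheta.$$

The ordered response is distributed as $\psi(Z)$, and $\Psi(\cos\vartheta)=\mathbb E[\psi(Z)\psi(Z_\vartheta)]/\mathbb E\psi(Z)^2$.

Gaussian smoothing preserves even unimodal functions such as $\phi'$. Thus $\psi$ is odd, nondecreasing and concave on $[0,\infty)$. By further smoothing and a limit, we may assume that $\psi$ is smooth.

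Use polar coordinates for $(Z,W)$. At radius $R$, the function $\ell(\alpha)=\psi(R\cos\alpha)$ is even, is concave on $[-\pi/2,\pi/2]$, and satisfies $\ell(\alpha+\pi)=-\ell(\alpha)$. For $0\le\vartheta\le\pi/2$,

$$\partial_\vartheta^2\int_0^{2\pi}\ell(\alpha)\ell(\vartheta-\alpha)\,d\alpha=\int_{-\pi/2}^{\pi/2}\ell''(\alpha)\big[\ell(\vartheta-\alpha)+\ell(\vartheta+\alpha)\big]d\alpha\le0 .$$

The bracket is nonnegative because $\cos(\vartheta-\alpha)+\cos(\vartheta+\alpha)\ge0$ and $\psi$ is odd and nondecreasing. Averaging over $R$ shows that $\Psi(\cos\vartheta)$ is concave on $[0,\pi/2]$. It lies above its chord, which is $1-2\vartheta/\pi=A(\cos\vartheta)$.

*Part (iii).* Let $\delta_0=(3K/2m)^2$, and note that $\Delta\le m\delta$. There are three cases.

- If $\delta_0\ge1$, part (i) gives $\Delta\le m\sqrt{1-s}\le\frac32K\sqrt{1-s}$.
- If $\delta\le\delta_0<1$, then $\chi(\delta_0)\le2m/3$. Equation 13 gives $m\delta-\Delta\ge4m^3\delta^2/(27K^2)\ge4m\Delta^2/(27K^2)$.
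- If $\delta>\delta_0$, then $\Delta\le K\sqrt\delta\le\frac23m\delta$. Hence $m\delta-\Delta\ge m\delta/3\ge m\Delta^2/(3K^2)$.

In the last two cases, Eq. 10 gives $\Delta^2\le\frac{27}4K^2(1-s)$.

Now let $\phi$ be monotone, say nondecreasing, and put $\Gamma=\psi|\psi|$. Then $(\psi(z)-\psi(z'))^2\le2|\Gamma(z)-\Gamma(z')|$. We use the rotation argument of [16]. Since $Z_\vartheta$ and $\partial_\vartheta Z_\vartheta$ are independent standard Gaussians,

$$\big(1-\Psi(\cos\vartheta)\big)\,\mathbb E\psi^2\le\mathbb E|\Gamma(Z_\vartheta)-\Gamma(Z)|\le\vartheta\sqrt{2/\pi}\;\mathbb E\Gamma'(Z)\le\vartheta\sqrt{2/\pi}\;\mathbb E\big[|Z|\psi(Z)^2\big].$$

The last step is Gaussian integration by parts. Also $\vartheta\le\frac\pi2\sqrt{1-\cos\vartheta}$ on $[0,\pi/2]$. So $K^2=\frac\pi2\mathbb E^*Z^2$ is admissible, where $\mathbb E^*$ weights the Gaussian measure by $\psi^2/\mathbb E\psi^2$. The Jensen and Cauchy–Schwarz inequalities give

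$$\mathbb E^*Z^2\le8\log\mathbb E^*e^{Z^2/8}\le8\log\big(\kappa^{1/2}2^{1/4}\big)=2\log(2\kappa^2).\qquad∎$$

*A sigmoid that violates Eq. 6.* Let $\phi$ be odd, with $\phi'(h)=(1+\cos h)/\pi$ on $[-\pi,\pi]$ and $\phi'=0$ elsewhere. This derivative is the optimizer of the one-dimensional Nash inequality [17].

Take $L=1$ and $\bar q=q$. Choose $g^2=1/\mathbb E\phi'^2$ and $I^2=q(1-1/m)>0$, which places the network at the stability limit. Expanding $\rho=E(u)$ at $u=1$ gives

$$\lim_{\rho\to1}\frac{(1-c)^2}{1-\rho}=\frac{2m^2(m-1)}{\Psi''(1)},\qquad m=\frac{q\,\mathbb E\phi'^2}{\mathbb E\phi^2},\qquad\Psi''(1)=\frac{q^2\,\mathbb E\phi''^2}{\mathbb E\phi^2}.$$

As $q\to\infty$, this limit tends to $(\int\phi'^2)^3/(\pi\int\phi''^2)=27/\pi^3\approx0.871$. The corresponding value for $A$ is $8/\pi^2\approx0.811$. Hence $c<A(\rho)$ for large $q$ and $\rho$ close to $1$.

### Stability of stationary chaos

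*Proof of Proposition 1(a).* The DMFT equation says that $C$ is the convolution of $I^2+GF(C)$ with $\frac12e^{-|\tau|}$. Letting $\tau\to\infty$ gives $\bar q=I^2+GF(\bar q)$. Since every population is reached by an input, $\bar q>0$.

The spectral measure of $C_a$ has mass $\bar q_a$ at zero. So $C_a-\bar q_a$ has a positive symmetric spectral measure $\nu_a$. Let $\mathcal F=\{a:\nu_a\ne0\}$ be the set of fluctuating populations. Expanding $F_b$ about $\bar q_b$ gives

$$(1+\omega^2)\,\nu_a=\sum_{b\in\mathcal F}G_{ab}\sum_{k\ge1}\frac{F_b^{(k)}(\bar q_b)}{k!}\,\nu_b^{*k},$$

where all the derivatives are positive.

It follows that $a\in\mathcal F$ exactly when $G_{ab}>0$ for some $b\in\mathcal F$. Thus $M=G\operatorname{diag}F'(\bar q)$ is block triangular with respect to $\mathcal F$ and its complement.

By symmetry, $\nu_b*\nu_b$ gives positive mass to every neighborhood of zero when $b\in\mathcal F$. Hence $v_a=\nu_a([-\epsilon,\epsilon])$ is positive on $\mathcal F$. Keeping only $k=1$ gives $M_{\mathcal F}v\le(1+\epsilon^2)v$. Letting $\epsilon\to0$ shows that $\operatorname{spr}M_{\mathcal F}\le1$. The other block is stable by hypothesis. ∎

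### Large networks and long times

We use Theorem 5.4 of [18] in the following form. Start from finitely many vectors in $\mathbb R^N$ whose coordinates are jointly Gaussian and i.i.d. over neurons. Form a fixed number of new vectors by linear combinations and by products $Wy$. Here $y$ is a coordinatewise, polynomially bounded function of earlier vectors. Each $W$ comes from an independent family of matrices with i.i.d. $\mathcal N(0,\sigma_W^2/N)$ entries, and may be reused.

Then averages over neurons of polynomially bounded functions converge almost surely to Gaussian expectations. In the limit, $Wy$ and $Wy'$ are centered with covariance $\sigma_W^2\mathbb E[yy']$. They are independent of the starting vectors and of products with the other matrices.

Let $Q^{\mu\nu}_a(t,t')$ be the limit of $N^{-1}h^\mu_a(t)\cdot h^\nu_a(t')$ for contexts $\mu,\nu\in\{1,2\}$. Write $\mathcal T_\rho(x)=\rho I^2+GF(x)$, which is monotone on $[0,q]$.

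*Proof of Proposition 1(c).* For bounded nonlinearities, Brouwer's theorem gives a solution of $q=I^2+GV(q)$. It is positive because every population is reached by an input.

By the quoted theorem, the variances equal $q$ at all times, and

$$Q^{\mu\nu}(t+1,t'+1)=\mathcal T_{\rho_{\mu\nu}}\big(Q^{\mu\nu}(t,t')\big).$$

Unless both $\mu=\nu$ and $t=t'$, it follows that $Q^{\mu\nu}(t,t')$ is the $\min(t,t')$-th iterate of this map from zero. These iterates increase to the least nonnegative fixed point. For $\rho=1$, call this point $\bar q$. It satisfies $0<\bar q\le q$.

Stability follows by the classical extinction argument for branching processes. Suppose $M=G\operatorname{diag}F'(\bar q)$ had a nonzero eigenvector $v\ge0$ with eigenvalue $\lambda>1$. Put $y=\bar q-\epsilon v$, which is positive for small $\epsilon$.

On the support of $v$, we have $\mathcal T_1(y)=\bar q-\epsilon\lambda v+o(\epsilon)\le y$. Off the support, $\mathcal T_1(y)\le\bar q=y$. The iterates from zero would then stay below $y$, a contradiction.

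For $0\le\rho\le1$, the least fixed point lies below $\bar q$, so it is the solution $x$ of Eq. 4. The limiting rate overlaps are $F(Q^{\mu\nu})$. Averaging over both times gives $F(x)$ between contexts and $F(\bar q)$ within a context. ∎

*Proof of Proposition 1(b).* Apply the quoted theorem to the Euler scheme for Eq. 1 with step $\epsilon\le1$. Almost surely, $\|J\|$, $N^{-1/2}\|f\|$ and $N^{-1/2}\|h(0)\|$ are eventually bounded by constants. The Euler error on $[0,T]$ is therefore $O(\epsilon)$ in the norm $N^{-1/2}\|\cdot\|$, uniformly in $N$.

Letting $N\to\infty$ and then $\epsilon\to0$ shows that the overlaps converge and satisfy

$$Q^{\mu\nu}(t,t')=\delta_{\mu\nu}\,q(0)e^{-t-t'}+\int_0^t\!\!\int_0^{t'}e^{-(t-r)-(t'-r')}\Big[\rho_{\mu\nu}I^2+GF\big(Q^{\mu\nu}(r,r');q(r),q(r')\big)\Big]dr'\,dr. \tag{14}$$

Here $q(t)=Q^{\mu\mu}(t,t)$, and $F(Q^{\mu\nu};\cdot,\cdot)$ is the limiting rate overlap. Induction in the Euler scheme gives $Q^{\mu\nu}\ge0$. Below, $q$ without an argument denotes the given stable state.

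*Upper bound on the variance.* The bracket in Eq. 14 is a covariance. Applying Cauchy–Schwarz to it shows that $q^+=\limsup_{t\to\infty}q(t)$ is finite and satisfies $q^+\le I^2+GV(q^+)$.

For an erf mixture, $V$ is increasing. Strict concavity of $\phi$ on $(0,\infty)$ gives $V(\lambda q)<\lambda V(q)$ for $\lambda>1$. If $\lambda=\max_aq_a^+/q_a$ exceeded $1$, we would get $q^+\le I^2+GV(\lambda q)<\lambda q$ in every coordinate. This is impossible, so $q^+\le q$.

*One context.* Let $x^-$ be the lower limit of $Q^{\mu\mu}(t,t')$ as $t,t'\to\infty$. By Eq. 11, for $x\ge0$ the function $F$ increases in $x$ and decreases in the two variances. Equation 14 therefore gives $x^-\ge\mathcal T_1(x^-)$.

The iterates of $\mathcal T_1$ from zero stay below $x^-$. By uniqueness in Eq. 4, they converge to $q$. Hence $q\le x^-\le q^+\le q$, and $Q^{\mu\mu}\to q$.

*Two contexts.* The variances now converge. The lower and upper limits $x^\pm\in[0,q]$ of $Q^{12}$ thus satisfy

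$$x^-\ge\mathcal T_\rho(x^-),\qquad x^+\le\mathcal T_\rho(x^+).$$

The iterates of $\mathcal T_\rho$ from $0$ increase and stay below $x^-$. Those from $q$ decrease and stay above $x^+$. Both converge to the unique solution $x$ of Eq. 4, so $Q^{12}\to x$. Averaging the rate overlaps over $[0,T]^2$ and letting $T\to\infty$ gives Eq. 5. ∎
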